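\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of the polynomial bound for an infeasible interior-point arc-search algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang stated an $O(n^{3/2}\log(1/\epsilon))$ iteration bound for an infeasible arc-search method for convex optimization with linear constraints. The original argument tacitly requires a constant Hessian. In that case we derive the bound from two short lemmas, under fewer assumptions. For a variable Hessian the statement as printed is false. Two further lemmas prove it for general objectives, once the residual uses the exact gradient and the constant may depend on the objective. Examples show that neither amendment can be omitted.

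\vspace{0.1in}\noindent
{\bf keywords:} Arc-search; Infeasible interior-point method; Iteration complexity

\vspace{0.1in}\noindent
MSC class: 90C51, 90C25
\end{abstract}

\section{Introduction}

An infeasible interior-point method starts from a point that need not satisfy the constraints, and reduces infeasibility and complementarity together. The theory for linear problems goes back to Kojima, Megiddo and Mizuno \cite{kmm93}, Zhang \cite{zhang94} and Mizuno \cite{mizuno94}; see \cite[Chapter 6]{wright97}. Zhang and Zhang \cite{zz95} extended it to second-order correctors. Nonlinear monotone problems were treated by Wright and Ralph \cite{wr96}, and by Tseng \cite{tseng97}, who obtained global linear convergence under smoothness and nondegeneracy conditions.

Arc-search methods, introduced by Yang (see \cite{yang11}), move along an ellipse fitted to the path being followed. Infeasible versions for linear programming are analyzed in \cite{yang18}, and by Iida and Yamashita \cite{iy24}, who put the centering term in the first derivative instead of the second. In \cite{yang22}, Yang carried the method of \cite{yang18} over to convex objectives with linear constraints. The main result, Theorem 4.2 there, bounds the number of iterations by
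\begin{equation}\label{bound}
O\bigl(p^{3/2}\log(R/\epsilon)\bigr).
\end{equation}
Here $p$ is the number of inequalities, written $n$ in the analysis of \cite{yang22}, and $R$ is the largest of the initial gap and the initial residual norms. The proof passes through four propositions and eleven lemmas, and refers to \cite{yang18} for many of its estimates.

This paper gives a short, self-contained proof. The statement first needs a correction. The dual residual of \cite{yang22} has $\nabla^2f(x)x$ in place of $\nabla f(x)$, and Proposition 3.1 there uses the same Hessian at consecutive iterates. For a general objective the printed theorem is false, so we cannot prove it literally. We prove the following.
\begin{itemize}
\item For a constant Hessian, (\ref{bound}) holds with a constant that depends on the same data as in \cite{yang22} (Theorem \ref{thm:quad}).
\item For a variable Hessian, (\ref{bound}) holds if the exact gradient is used and the constant may also depend on $f$ (Theorem \ref{thm:gen}).
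\item Without either one of these two amendments, (\ref{bound}) fails for every choice of step sizes and centering parameters (Section \ref{sec:examples}).
\end{itemize}

Several tools are borrowed. The scaled norm, and the comparison of an iterate with a convex combination of the starting point and a solution, are classical \cite{kmm93,mizuno94,wright97}. The expansion of the complementarity products along the arc is that of \cite{yang18}. The saving comes from two changes. First, we keep the term that the classical comparison discards (see \cite[Lemma 4.3]{iy24}). This lets us compare the full Newton point directly with the solution, without splitting the Newton system or bounding the iterates from below. Second, we write the new vector of products as a positive combination of two well-centered vectors. One estimate then replaces the three step-size lemmas of \cite{yang22}.

Section \ref{sec:problem} fixes the problem and the assumptions, and Section \ref{sec:algorithm} recalls the algorithm. The bounds are proved in Section \ref{sec:convergence}. Section \ref{sec:examples} gives the examples, and Section \ref{sec:conclusions} concludes.

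\section{Problem description}\label{sec:problem}

We write $\circ$ for the componentwise product, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. The problem is
\[
\min f(x)\quad\text{s.t.}\quad A_Ex=b_E,\quad A_Ix-s=b_I,\quad s\ge0,
\]
with $A_E\in\R^{m\times n}$ and $A_I\in\R^{p\times n}$. For $v=(x,y,s,z)$, let $\mu=s^\T z/p$ and $r(v)=(r_C,r_E,r_I)$, where
\[
r_C=\nabla f(x)+A_E^\T y-A_I^\T z,\qquad r_E=A_Ex-b_E,\qquad r_I=A_Ix-s-b_I.
\]
The KKT conditions are $g(v):=(r(v),s\circ z)=0$ and $(s,z)\ge0$. For a fixed $\theta\in(0,1)$, the iterates are kept in
\[
\F=\{v:\ (s,z)>0,\ \ s\circ z\ge\theta\mu e\}.
\]

\begin{remark}
The algorithm of \cite{yang22} carries a further multiplier $w$, which always equals $z$ and is omitted here. Its \emph{printed residual} is $r_C$ with $\nabla f(x)$ replaced by $\nabla^2f(x)x$. If the Hessian is a constant $H$, the printed residual is exactly $r_C$ for the objective $\frac12x^\T Hx$. Our formulation therefore contains that case, and also allows a linear term.
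\end{remark}

\noindent{\bf Assumptions:}
\begin{itemize}
\item[(A1)] $f\in C^3(\R^n)$, its Hessian is positive definite, and $A_E$ has full row rank.
\item[(A2)] The starting point $v^0$ lies in $\F$.
\item[(A3)] There is a KKT point $\bar v$, and $\|(s^0-\bar s,z^0-\bar z)\|\le M$.
\end{itemize}
These are taken from \cite{yang22}, with third-order differentiability read as $C^3$. We do not need the constraint qualification, the strict complementarity, or the lower bound on the iterates that are also assumed there. Define
\begin{gather*}
\Phi(v)=\bar s^\T z+\bar z^\T s,\qquad
N=\frac{(s^0+\bar s)^\T(z^0+\bar z)}{\mu_0}=p+\frac{\Phi(v^0)}{\mu_0}\ \ge p,\\
\beta=\min_i\min\{s_i^0,z_i^0\},\qquad
R=\max\{p\mu_0,\|r_C^0\|,\|r_E^0\|,\|r_I^0\|\}.
\end{gather*}
The analysis is carried out in terms of $N$. The next proposition translates it into the constants $M$ and $\beta$ on which the bound of \cite{yang22} rests.

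\begin{proposition}\label{prop:N}
We have $N\le\kappa\sqrt p$, where $\kappa=3M/\beta$ if $s^0\circ z^0=\mu_0e$, and $\kappa=3(M/\beta)^2$ otherwise.
\end{proposition}

\begin{proof}
If $\bar s_i=0$, the $i$th term of $N\mu_0$ is $2z_i^0(s_i^0-\bar s_i)-s_i^0(z_i^0-\bar z_i)$. Otherwise $\bar z_i=0$, and the symmetric formula holds. By Cauchy--Schwarz,
\[
N\mu_0\le2M\|(s^0,z^0)\|\le3(M/\beta)\|s^0\circ z^0\|.
\]
The last norm is $\sqrt p\,\mu_0$ in the first case, and is always at most $p\mu_0$. Finally, $\sqrt p\le M/\beta$, because one of $\bar s_i,\bar z_i$ vanishes for each $i$.
\end{proof}

\begin{remark}\label{rem:constant}
Since $M/\beta\ge\sqrt p$, the exponent $3/2$ counts only the explicit dependence on $p$, both in \cite{yang22} and here. With nothing hidden but $\theta$, the bound of Theorem \ref{thm:quad} is $O(N^3\log(R/\epsilon))$. For a start with $(s^0,z^0)\ge(\bar s,\bar z)$ one has $p\le N\le2p$.
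\end{remark}

\section{The arc-search algorithm}\label{sec:algorithm}

Let $v\in\F$ be the current point and $H=\nabla^2f(x)$. The Jacobian $J$ of $r$ at $v$ acts on $d=(d_x,d_y,d_s,d_z)$ by
\[
Jd=(Hd_x+A_E^\T d_y-A_I^\T d_z,\ \ A_Ed_x,\ \ A_Id_x-d_s).
\]
Multiplying the first block by $d_x^\T$ shows that
\begin{equation}\label{mono}
Jd=(q,0,0)\quad\Longrightarrow\quad d_s^\T d_z=d_x^\T Hd_x-q^\T d_x.
\end{equation}
For a centering parameter $\sigma\in[0,1]$, the two derivatives are defined by
\begin{align}
J\dot v&=r(v), & z\circ\dot s+s\circ\dot z&=s\circ z,\label{first}\\
J\ddot v&=0, & z\circ\ddot s+s\circ\ddot z&=\sigma\mu e-2\dot s\circ\dot z.\label{second}
\end{align}
Their common matrix is nonsingular. Indeed, a null vector has $d_s^\T d_z\le0$ by the last block, so (\ref{mono}) gives $d_x=0$, and then $d_s$, $d_z$ and $d_y$ vanish in turn. The arc is
\begin{equation}\label{arc}
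v^+=v-t\dot v+u\ddot v,\qquad t=\sin\alpha,\quad u=1-\cos\alpha,\quad 0\le\alpha\le\pi/2.
\end{equation}
We will use $u\le t^2$, $\ t^2-2u=-u^2$, and $J(v^+-v)=-t\,r(v)$. By the last relation, every affine component of $r$ is multiplied by $1-t$.

\begin{algorithm}[{\cite[Algorithm 3.1]{yang22}}]\label{alg}
For $k=0,1,2,\ldots$
\begin{itemize}
\item[] Step 1: Stop if $\|g(v^k)\|\le\epsilon$.
\item[] Step 2: Solve (\ref{first}) and (\ref{second}) at $v=v^k$.
\item[] Step 3: Choose $\sigma_k$ and $\alpha_k$ with $v^+\in\F$ and $\mu^+<\mu_k$, and set $v^{k+1}=v^+$.
\end{itemize}
\end{algorithm}

Step 3 allows arbitrarily short steps, so an iteration bound must refer to a rule for choosing them. As in \cite[Section 4]{yang22}, we analyze a conservative rule. Remark \ref{rem:long} covers longer steps. We take $0<\epsilon\le R/2$ throughout.

\section{Convergence analysis}\label{sec:convergence}

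For $v\in\F$, define the seminorms
\[
\|d\|_v^2=\frac1{\theta\mu}\sum_{i=1}^p\Bigl(\frac{z_i}{s_i}d_{s,i}^2+\frac{s_i}{z_i}d_{z,i}^2\Bigr),
\qquad
\ell(d)=\frac{\|z\circ d_s+s\circ d_z\|_1}{\theta\mu}.
\]
The inequality $s_iz_i\ge\theta\mu$ and Cauchy--Schwarz give
\begin{gather}
\|d\|_v^2+\frac{2d_s^\T d_z}{\theta\mu}
=\sum_{i=1}^p\frac{(z_id_{s,i}+s_id_{z,i})^2}{\theta\mu\,s_iz_i}\le\ell(d)^2,\label{square}\\
\frac{|d_{s,i}|}{s_i},\ \frac{|d_{z,i}|}{z_i}\le\|d\|_v,\qquad
\|d_s\circ d_z'+d_s'\circ d_z\|_1\le\theta\mu\|d\|_v\|d'\|_v.\label{cs}
\end{gather}
In particular, $\|d\|_v\le\ell(d)$ whenever $d_s^\T d_z\ge0$. By (\ref{mono}), this holds if $Jd=0$.

Call a pair $(v,\nu)$ \emph{admissible} if it is $(v^0,1)$, or if $0<\nu<1$ and
\begin{equation}\label{adm}
v\in\F,\qquad s\circ z\ge\nu\,s^0\circ z^0,\qquad \mu\le\mu_0,\qquad (r_E,r_I)=\nu(r_E^0,r_I^0).
\end{equation}
In both cases (\ref{adm}) holds, and hence $\nu\mu_0\le\mu$. The first lemma shows that a bound on $\dot v$ is all that a step requires.

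\begin{lemma}\label{lem:step}
Let $(v,\nu)$ be admissible, $\omega\ge\max\{\|\dot v\|_v,\,p/\theta\}$, $\sigma=1$, and
\[
0<t\le\tau(\omega):=\frac{1-\theta}{6\omega^3}.
\]
Then $\ell(\ddot v)\le2\omega^2$, the pair $(v^+,(1-t)\nu)$ is admissible, and
\[
(1-t)\mu\le\mu^+\le(1-t/2)\mu.
\]
\end{lemma}

\begin{proof}
By (\ref{second}) and (\ref{cs}), $\|\ddot v\|_v\le\ell(\ddot v)\le p/\theta+\omega^2\le2\omega^2$. Since $t\omega\le1/6$, we get $\|v^+-v\|_v\le t\omega+2t^2\omega^2\le1/3$. Thus $(s^+,z^+)\ge\frac23(s,z)>0$ by (\ref{cs}). Expanding the product with (\ref{first})--(\ref{arc}) gives
\begin{equation}\label{product}
s^+\circ z^+=(1-t)\,s\circ z+u\mu\,(e+h),
\end{equation}
where $\mu h=-t(\dot s\circ\ddot z+\ddot s\circ\dot z)+u(\ddot s\circ\ddot z-\dot s\circ\dot z)$. By (\ref{cs}),
\[
\|h\|_1\le2t\omega^3+t^2\bigl(2\omega^4+\tfrac12\omega^2\bigr)\le3t\omega^3\le\frac{1-\theta}2.
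\]
So the entries of $e+h$ lie between $(1+\theta)/2$ and $(3-\theta)/2$. As $1+\theta\ge\theta(3-\theta)$, each entry is at least $\theta$ times their mean. The vector $s\circ z$ has the same property, and positive combinations preserve it. Hence $v^+\in\F$. From (\ref{product}) we also read off $s^+\circ z^+\ge(1-t)s\circ z$ and $\mu^+\le(1-t+\frac32t^2)\mu\le(1-t/2)\mu$. Finally, $r_E$ and $r_I$ are affine, so they are multiplied by $1-t$.
\end{proof}

To bound $\dot v$, consider the error of the full Newton point,
\[
\delta=v-\dot v-\bar v.
\]
By (\ref{first}), $z\circ\delta_s+s\circ\delta_z=s\circ z-z\circ\bar s-s\circ\bar z$. Also $\|v\|_v\le\ell(v)=2p/\theta$ and $\|\bar v\|_v\le\ell(\bar v)=\Phi(v)/(\theta\mu)$. Therefore
\begin{equation}\label{newton}
\ell(\delta)\le\frac{p+\Phi(v)/\mu}\theta,\qquad
\|\dot v\|_v\le\|\delta\|_v+\frac{2p+\Phi(v)/\mu}\theta.
\end{equation}
The second lemma controls $\Phi(v)$.

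\begin{lemma}\label{lem:compare}
If $(v,\nu)$ is admissible and $\hat v=\nu v^0+(1-\nu)\bar v$, then
\[
(s-\hat s)^\T(z-\hat z)\le(1-\nu)\bigl(2N\mu-\Phi(v)\bigr).
\]
\end{lemma}

\begin{proof}
Since $\bar s^\T\bar z=0$, the left side equals
\[
\Bigl[p\mu+\nu^2p\mu_0-\nu\sum_i(s_i^0z_i+z_i^0s_i)\Bigr]+(1-\nu)\bigl(\nu\Phi(v^0)-\Phi(v)\bigr).
\]
The arithmetic--geometric mean inequality and (\ref{adm}) give $s_i^0z_i+z_i^0s_i\ge2\sqrt\nu\,s_i^0z_i^0\ge2\nu s_i^0z_i^0$. So the bracket is at most
\[
p(\mu-\nu^2\mu_0)\le(1-\nu^2)p\mu\le2(1-\nu)p\mu.
\]
It remains to use $\nu\Phi(v^0)=(N-p)\nu\mu_0\le(N-p)\mu$ and $p\le N$.
\end{proof}

\subsection{Constant Hessian}

\begin{theorem}\label{thm:quad}
Assume (A1)--(A3), let $f$ be quadratic, and put $\tau=\tau(7N/\theta)$. The choice $\sigma_k=1$, $\sin\alpha_k=\tau$ always satisfies Step 3. With it, Algorithm \ref{alg} stops after at most
\[
\Bigl\lceil\frac2\tau\log\frac{4R}\epsilon\Bigr\rceil
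=O\Bigl(\kappa^3p^{3/2}\log\frac R\epsilon\Bigr)
\]
iterations. The implied constant depends only on $\theta$.
\end{theorem}

\begin{proof}
We show by induction that $(v,\nu)=(v^k,(1-\tau)^k)$ is admissible. Suppose that it is. Since $r$ is affine, $r(v)=\nu r(v^0)=r(\hat v)$, and so
\[
J(v-\hat v)=0,\qquad J\delta=r(v)-r(\bar v)-J\dot v=0.
\]
The first equation, (\ref{mono}) and Lemma \ref{lem:compare} give $\Phi(v)\le2N\mu$ when $k>0$. For $k=0$ this holds by the definition of $N$. The second equation gives $\|\delta\|_v\le\ell(\delta)$. Hence (\ref{newton}) yields $\|\dot v\|_v\le(3p+4N)/\theta\le7N/\theta$, and Lemma \ref{lem:step} completes the induction.

That lemma also gives $\mu_k\le(1-\tau/2)^k\mu_0$. Since $\nu\le\mu_k/\mu_0$, we have $\|g(v^k)\|\le4R\mu_k/\mu_0$. This proves the iteration count, and Proposition \ref{prop:N} gives its order.
\end{proof}

\begin{remark}\label{rem:long}
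The proof uses only admissibility and the decrease of $\mu$, and both can be tested without knowing $\bar v$. One may try $t=\frac12,\frac14,\ldots$ with $\sigma=1$ until the new pair is admissible and $\mu^+\le(1-t/2)\mu$. This happens at some $t\ge\tau/2$. One may then take any $(\sigma,\alpha)$ that gives an admissible pair with no larger $\mu^+$. The bound at most doubles. We make no claim about the practical rule in the appendix of \cite{yang22}.
\end{remark}

\subsection{Variable Hessian}

For general $f$, the two equations in the last proof acquire error terms. To measure them we use the Bregman distance
\[
D(x,x')=f(x)-f(x')-\nabla f(x')^\T(x-x')\ge0.
\]
Put
\[
\gamma=\frac{D(x^0,\bar x)+D(\bar x,x^0)}{\mu_0},\qquad N_f=N+\gamma,\qquad
\Omega=\{x:D(x,\bar x)\le7N_f\mu_0\}.
\]
The convex function $D(\cdot,\bar x)$ has a unique minimizer, so $\Omega$ is convex and compact. It contains $x^0$ and $\bar x$. By (A1), there are $\lambda\in(0,\mu_0]$ and $L\ge0$ such that, on $\Omega$, the Hessian is $L$-Lipschitz and has eigenvalues at least $\lambda$. Set
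\[
\chi=L\sqrt{\mu_0/\lambda^3},\qquad\omega=9(1+\chi)N_f/\theta.
\]
Note that $L\mu/\lambda\le\chi\sqrt{\lambda\mu}$ whenever $\mu\le\mu_0$. The induction carries one more condition, on the deviation $\eta=r_C-\nu r_C^0$:
\begin{equation}\label{drift}
x\in\Omega,\qquad\|\eta\|\le(1-\nu)\sqrt{\lambda\mu}.
\end{equation}

\begin{lemma}\label{lem:level}
An admissible pair with (\ref{drift}) satisfies $\Phi(v)+\frac12D(x,\bar x)\le3N_f\mu$.
\end{lemma}

\begin{proof}
For $(v^0,1)$ this follows from the definition of $N_f$. Let $\nu<1$, and consider the convex function $\psi=\nu D(\cdot,x^0)+(1-\nu)D(\cdot,\bar x)$. We have
\[
\eta=\nabla\psi(x)+A_E^\T(y-\hat y)-A_I^\T(z-\hat z),
\]
while $A_E(x-\hat x)=0$ and $A_I(x-\hat x)=s-\hat s$ by (\ref{adm}). Therefore
\[
(s-\hat s)^\T(z-\hat z)=(\nabla\psi(x)-\eta)^\T(x-\hat x)\ge\psi(x)-\psi(\hat x)-\|\eta\|\,\|x-\hat x\|.
\]
Convexity of $D$ in its first argument gives $\psi(\hat x)\le\nu(1-\nu)\gamma\mu_0\le(1-\nu)\gamma\mu$. Strong convexity on $\Omega$ and convexity of $\|\cdot\|^2$ give $\psi(x)\ge\frac\lambda2\|x-\hat x\|^2$, whence
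\[
\|\eta\|\,\|x-\hat x\|\le\frac\lambda4\|x-\hat x\|^2+\frac{\|\eta\|^2}\lambda\le\frac12\psi(x)+(1-\nu)\mu.
\]
Thus $(s-\hat s)^\T(z-\hat z)\ge(1-\nu)\bigl(\frac12D(x,\bar x)-(\gamma+1)\mu\bigr)$. Now apply Lemma \ref{lem:compare} and $2N+\gamma+1\le3N_f$.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $(v,\nu)$ be admissible and satisfy (\ref{drift}). Then $\|\dot v\|_v\le\omega$. Moreover, for $\sigma=1$, $0<t\le\tau(\omega)$ and $\nu^+=(1-t)\nu$, the pair $(v^+,\nu^+)$ satisfies (\ref{drift}).
\end{lemma}

\begin{proof}
If $Jd=(q,0,0)$, then (\ref{mono}) gives $2d_s^\T d_z\ge\lambda\|d_x\|^2-\|q\|^2/\lambda$. With (\ref{square}) and $\theta<1$, this yields
\begin{equation}\label{perturbed}
\max\Bigl\{\|d\|_v,\ \sqrt{\lambda/\mu}\,\|d_x\|\Bigr\}\le\ell(d)+\frac{\|q\|}{\theta\sqrt{\lambda\mu}}.
\end{equation}
By Lemma \ref{lem:level}, $\Phi(v)\le3N_f\mu$ and $\|x-\bar x\|^2\le12N_f\mu/\lambda$. For $d=\delta$ we have $q=\nabla f(\bar x)-\nabla f(x)-H(\bar x-x)$, so
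\[
\|q\|\le\tfrac12L\|x-\bar x\|^2\le6\chi N_f\sqrt{\lambda\mu}.
\]
By (\ref{newton}), the right side of (\ref{perturbed}) is then at most $(4+6\chi)N_f/\theta$. Using (\ref{newton}) again, and $\dot x=x-\bar x-\delta_x$, we find that $\|\dot v\|_v$ and $\sqrt{\lambda/\mu}\,\|\dot x\|$ are both at most $(9+6\chi)N_f/\theta\le\omega$.

Lemma \ref{lem:step} now applies, and (\ref{perturbed}) with $d=\ddot v$ gives $\sqrt{\lambda/\mu}\,\|\ddot x\|\le2\omega^2$. Hence $\|x^+-x\|\le2t\omega\sqrt{\mu/\lambda}$.

Suppose for the moment that $x^+\in\Omega$. Since $J(v^+-v)=-t\,r(v)$, the vector $\eta^+-(1-t)\eta$ is the Taylor remainder $\nabla f(x^+)-\nabla f(x)-H(x^+-x)$. Its norm is at most
\[
\tfrac12L\|x^+-x\|^2\le2\chi t^2\omega^2\sqrt{\lambda\mu}\le\tfrac14t\sqrt{\lambda\mu},
\]
because $\chi\le\omega/9$ and $t\omega^3\le1/6$. As $(1-t)(1-\nu)=1-\nu^+-t$, we obtain
\[
\|\eta^+\|\le\bigl(1-\nu^+-\tfrac34t\bigr)\sqrt{\lambda\mu}
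\le(1-\nu^+)\bigl(1-\tfrac34t\bigr)\sqrt{\lambda\mu}
\le(1-\nu^+)\sqrt{\lambda\mu^+}.
\]
The last step uses $(1-\frac34t)^2\mu\le(1-t)\mu\le\mu^+$. So (\ref{drift}) holds at $v^+$, and Lemma \ref{lem:level} gives $D(x^+,\bar x)\le6N_f\mu_0$.

We have shown that $D(x^+,\bar x)$ takes no value in $(6N_f\mu_0,7N_f\mu_0]$ for $0<t\le\tau(\omega)$. It is continuous in $t$ and at most $6N_f\mu_0$ at $t=0$. Hence $x^+\in\Omega$ for all these $t$.
\end{proof}

\begin{theorem}\label{thm:gen}
Assume (A1)--(A3), and put $\tau=\tau(9(1+\chi)N_f/\theta)$. The choice $\sigma_k=1$, $\sin\alpha_k=\tau$ always satisfies Step 3. With it, Algorithm \ref{alg} stops after at most
\[
\Bigl\lceil\frac4\tau\log\frac{5R}\epsilon\Bigr\rceil
=O\Bigl((1+\chi)^3(\kappa+\gamma)^3\,p^{3/2}\log\frac R\epsilon\Bigr)
\]
iterations. The implied constant depends only on $\theta$.
\end{theorem}

\begin{proof}
The pair $(v^0,1)$ satisfies (\ref{drift}). By Lemmas \ref{lem:step} and \ref{lem:drift}, every pair $(v^k,(1-\tau)^k)$ is admissible and satisfies (\ref{drift}), and $\mu_k\le(1-\tau/2)^k\mu_0$. Since $\lambda\le\mu_0\le R$,
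\[
\|g(v^k)\|\le4R\mu_k/\mu_0+\sqrt{\lambda\mu_k}\le5R\sqrt{\mu_k/\mu_0}.
\]
This gives the count. Its order follows from $N_f\le(\kappa+\gamma)\sqrt p$.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples have $n=2$, the constraints $x_2=1$ and $x_2\ge0$, and the starting point $x^0=(1,1)$, $y^0=0$, $s^0=z^0=1$. At the solution $\bar s=1$ and $\bar z=0$, so we may take $M=\beta=1$. The constraint qualification and strict complementarity of \cite{yang22} hold.

With either residual and any $\sigma$, equations (\ref{first}) and (\ref{second}) give $\dot x_2=0$ and $\ddot x=0$. Hence $x_2=s=1$ throughout, and
\begin{equation}\label{scalar}
x_1^+=x_1-t\,(r_C)_1/H_{11},\qquad z^+=(1-t+\sigma u)z.
\end{equation}
In particular $\min\{s^k,z^k\}\ge\prod_{j<k}(1-\sin\alpha_j)$. This is the form in which the lower bound on the iterates enters the constants of \cite[Lemmas 4.1 and 4.2]{yang22}.

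\vspace{0.1in}\noindent
{\bf Example 1} (the printed residual must be changed). Let
\[
f(x)=E+2x_2,\qquad E=\exp\bigl(\tfrac12x_1^2-x_2+1\bigr),\qquad
H=E\begin{bmatrix}1+x_1^2&-x_1\\-x_1&1\end{bmatrix}.
\]
The Hessian is positive definite. At the solution $\bar x=(0,1)$ we even have $H\bar x=\nabla f(\bar x)$. On the line $x_2=1$, the first component of the printed residual is $Ex_1^3$, so (\ref{scalar}) becomes
\[
x_1^+=x_1-\frac{t\,x_1^3}{1+x_1^2}.
\]
For $0<x_1\le1$ this gives $x_1/(1+x_1^2)\le x_1^+\le x_1$, and hence $(x_1^+)^{-2}\le x_1^{-2}+3$. Therefore $x_1^k\ge(1+3k)^{-1/2}$. Both $Ex_1^3$ and the exact component $Ex_1$ are then at least $(1+3k)^{-3/2}$. Whichever residual is used in the stopping test, the printed algorithm needs at least $(\epsilon^{-2/3}-1)/3$ iterations on this one problem. So (\ref{bound}) fails, even with a constant that depends on $f$.

\vspace{0.1in}\noindent
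{\bf Example 2} (the constant must depend on $f$). For $0<a<1$, take $\varphi\in C^3(\R)$ with $\varphi''>0$ everywhere and $\varphi'(\xi)=\frac12-\xi^{-a}$ for $\xi\ge1$. Let $f(x)=\varphi(x_1)+\frac12x_2^2$, and use the exact residual. Then $R=1$ for every $a$.

While $x_1\ge1$ and $\varphi'(x_1)<0$, equation (\ref{scalar}) gives $x_1\le x_1^+\le(1+1/a)x_1$. By induction, $\varphi'(x_1^k)<-\frac14$ as long as $(1+1/a)^{ak}<\frac43$. Reaching $\epsilon=\frac14$ therefore takes at least
\[
\frac{\log(4/3)}{a\log(1+1/a)}
\]
iterations. This tends to infinity as $a\to0$, while the dimensions, $\theta$, $M$, $\beta$ and $R$ stay fixed.

\section{Conclusions}\label{sec:conclusions}

For a constant Hessian, the iteration bound of \cite{yang22} follows from one estimate along the arc and one comparison with a solution. The same two lemmas, with a bound on a Taylor remainder, handle a variable Hessian after two necessary amendments. In both cases the exponent $3/2$ is to be read as in Remark \ref{rem:constant}. We do not know whether the cubic dependence on $N$ can be lowered for this algorithm while keeping the factor $\log(R/\epsilon)$.

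\end{document}
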